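# The Optimal Simple Regret of Multi-fidelity Gaussian Process Bandit Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expensive objective often comes with cheaper, biased substitutes. Kandasamy et al. (2019) modelled this situation with Gaussian processes and bounded the simple regret of their method, MF-GP-UCB. Their bound is never below order $n_\Lambda^{-1/2}$, where $n_\Lambda$ is the number of expensive evaluations that the capital $\Lambda$ can buy. We determine the optimal high probability order of the regret in the same model. For a Matérn kernel of smoothness $\nu>2$ on a convex body in $\mathbb R^d$, with costs $\lambda^{(m)}$ and bias bounds $\zeta^{(m)}$, it is
$$n_\Lambda^{-2/d}\,\tau_\Lambda^{2-2/\nu},\qquad \tau_\Lambda=\min_m\max\Big\{\zeta^{(m)},\sqrt{\lambda^{(m)}/\Lambda}\Big\}.$$
A new algorithm attains this order and no algorithm improves on it. The constants do not depend on the costs, the bias bounds or the capital. For the squared exponential kernel we find the exact order, logarithms included, on polytopes and at interior maxima of general convex bodies.

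## 1 Introduction

Many design problems ask for the maximum of a function $f$ that can only be measured with noise and at great expense. The accuracy of a fully trained learning algorithm is one example, and the outcome of a physical experiment is another. Usually there is also a cheaper measurement, such as training on a subsample or running a simulator, whose systematic error does not average out. One would like to know which measurements to pay for, and how close to the maximum a given budget can get.

Kandasamy, Dasarathy, Oliva, Schneider and Póczos (2019) formalised this as a Gaussian process (GP) bandit with $M$ fidelities. Their algorithm uses the cheap fidelities to discard poor regions, which reduces the factor multiplying $n_\Lambda^{-1/2}$ in the regret bound. They give no lower bound. We keep their prior, their noise model and their definition of regret. **Our contributions** are the following.

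1. We give an algorithm whose regret has the order displayed in the abstract. For the Matérn kernel this is at most $n_\Lambda^{-1-2/d+1/\nu}$, and it is polynomially smaller when a sufficiently cheap and accurate fidelity exists. The bound applies once the capital covers two evaluations of $f$.
2. We prove a matching lower bound for all strategies, uniformly over the costs and bias bounds. Its main ingredient is a total variation inequality for shifts of a GP conditioned on uniform constraints.
3. We also find the optimal order when the strategy must recommend a single point.

### Related Work

Multi-fidelity GP bandits have since been studied under other priors (Kandasamy et al., 2017; Lu et al., 2026). There are also tree search methods for deterministic function classes, some with lower bounds (Sen et al., 2019; Fiegel et al., 2020; de Montbrun and Gerchinovitz, 2023), and sharp results for finitely many arms (Poiani et al., 2024). These lower bounds do not apply to the prior considered here.

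With one fidelity, the bound of Srinivas et al. (2010) has been improved using the quadratic decay of a sample path near its maximum, a property used earlier by de Freitas et al. (2012). Scarlett (2018), Iwazaki (2025) and Zheng (2026) obtain cumulative regret $\sqrt n$ up to logarithmic factors. This order is optimal, so averaging the cumulative regret cannot give simple regret below $n^{-1/2}$. Ota (2026) bounds the set of near-maximisers of a GP uniformly over drifts. Our growth estimate in Lemma 8 is of that kind, and uses a familiar tilting argument.

The exponent $1-1/\nu$ for one recommended point and one fidelity is classical over Hölder classes (Polyak and Tsybakov, 1990; Belitser et al., 2012). From that literature we take high order difference rules, local polynomial fits, and lower bounds by local perturbation. Astete-Morales et al. (2016) point out that the best evaluated point and a recommended point can converge at different rates. We treat the boundary with the normal map of Robinson (1992) and a projected net, as in Dudley (1974). What is new here is the joint dependence on capital, costs and biases, together with its optimality under the conditioned prior.

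Section 2 describes the model and Section 3 recalls the earlier bound. Section 4 presents the algorithm and Section 5 the theorems, which are proved in Section 6. The appendices contain kernel estimates and the standard results that we quote.

## 2 Problem Set Up

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with non-empty interior and diameter $D$. We write $\Pi$ for the Euclidean projection onto $\mathcal X$ and $B(x,r)$ for a closed ball. We put $\|g\|_A=\sup_A|g|$ and $\|g\|_\infty=\|g\|_{\mathcal X}$.

There are $M$ functions $F=(f^{(1)},\dots,f^{(M)})$. The objective is $f=f^{(M)}$, with maximum $f_\star$ attained at $x_\star$. A query at point $x$ and fidelity $m$ costs $\lambda^{(m)}$. It returns $f^{(m)}(x)$ plus independent $\mathcal N(0,\eta^2)$ noise, where $\eta>0$. The costs $0<\lambda^{(1)}<\dots<\lambda^{(M)}$ and the bias bounds $\zeta^{(1)}>\dots>\zeta^{(M)}=0$ are known.

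### 2.1 The Generative Process

Under $\mathbb P_{\rm GP}$ the $M$ functions are independent draws from $\mathcal{GP}(0,\kappa)$. The prior is $\mathbb P=\mathbb P_{\rm GP}(\cdot\mid\mathsf A)$, where
$$\mathsf A=\{\|f^{(m)}-f\|_\infty\le\zeta^{(m)}\text{ for all }m<M\}.$$
This event has positive probability.

The kernel is either squared exponential (SE), $\kappa(x,x')=e^{-|x-x'|^2/2}$, or Matérn with $\nu>2$. The latter has unit variance and spectral density proportional to $(1+|\xi|^2)^{-\nu-d/2}$. Other bandwidths and amplitudes reduce to these by rescaling.

Constants $C,c>0$ may change from line to line. They depend only on $\kappa,\mathcal X,\eta,M$ and, once it is fixed, the failure probability $\delta$. **They never depend on $\Lambda$, the $\lambda^{(m)}$ or the $\zeta^{(m)}$.**

### 2.2 Simple Regret

The simple regret $S(\Lambda)$ is the least value of $f_\star-f(x)$ over the points $x$ queried at fidelity $M$ within capital $\Lambda$. It is $+\infty$ if there are none. We put $n_\Lambda=\lfloor\Lambda/\lambda^{(M)}\rfloor$.

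**Challenges.** The prior is not Gaussian, and $\mathbb P_{\rm GP}(\mathsf A)$ tends to zero as the approximations improve. Uniform bounds therefore cannot be obtained by dividing Gaussian probabilities by $\mathbb P_{\rm GP}(\mathsf A)$. A lower bound faces a further obstacle. It must move $f$ while leaving the cheap fidelities unchanged, and such a move can violate $\mathsf A$.

### 2.3 Some Useful Properties of GPs

Let $\mathbb H$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathcal X$. For $h\in\mathbb H$, let $W^{(m)}(h)$ be the associated linear functional of $f^{(m)}$. Under $\mathbb P_{\rm GP}$ it is centred Gaussian, with variance $\|h\|_{\mathbb H}^2$ and covariance $h(x)$ with $f^{(m)}(x)$.

Fix $\alpha\in(0,1)$, with $\alpha<\nu-2$ in the Matérn case. Let $\|f\|_{2,\alpha}$ be the largest of $\|f\|_\infty$, $\|\nabla f\|_\infty$, $\|\nabla^2f\|_\infty$ and the $\alpha$-Hölder constant of $\nabla^2f$, using operator norms for matrices. The theorems of Kolmogorov and Fernique give $\mathbb E_{\rm GP}\|f\|_{2,\alpha}<\infty$.

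To an accuracy $t\in(0,1]$ we attach a frequency $k(t)$, a width $w_t$ and a degree $q_t$. Here $\ell_t=e+\log(1/t)$.

| Kernel | $k(t)$ | $w_t$ | $q_t$ |
|---|---|---|---|
| Matérn | $t^{-1/\nu}$ | $t^{1/\nu}$ | $\lceil\nu\rceil$ |
| SE | $\ell_t/\log\ell_t$ | $1$ | $\lceil C_0k(t)\rceil$ |

Set $k(t)=k(1)$ for $t>1$, and let $\omega(t)=t\,k(t)$. Then $k\ge1$ is non-increasing and $\omega$ is increasing. With $\mathcal P_q$ the polynomials of degree at most $q$, define the seminorm
$$r_t(f;A)=\inf_{p\in\mathcal P_{q_t}}\big(\|f-p\|_A+w_t\|\nabla(f-p)\|_A\big).$$
The following lemma is proved in Appendix A.

**Lemma 1.** *There are constants $C_0$ and $c_1\in(0,1]$ such that the following hold for all $t\in(0,1]$ and $z\in\mathcal X$, with $k=k(t)$.*

*(i) $\mathbb E_{\rm GP}\,r_t\big(f;\mathcal X\cap B(z,(D+1)w_t)\big)\le Ct$.*

*(ii) There are orthonormal $e_1,\dots,e_N\in\mathbb H$, with $0\le N\le Ck^d$, such that*
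$$\mathbb P_{\rm GP}\Big(\big\|f-\textstyle\sum_iW^{(M)}(e_i)e_i\big\|_\infty\le t/3\Big)\ge e^{-Ck^d}.$$

*(iii) There are smooth $h_{z,\theta}\in\mathbb H$, linear in $\theta\in\mathbb R^d$, such that $\|h_{z,\theta}\|_{\mathbb H}\le C|\theta|$ and, for $x\in\mathcal X$,*
$$|h_{z,\theta}(x)|\le\frac{C|\theta|\,t}{(1+k|x-z|)^{d+1}},\qquad|\nabla h_{z,\theta}(x)|\ge\tfrac12\omega(t)|\theta|\ \text{ if }|x-z|\le c_1/k.$$

## 3 A Review of MF-GP-UCB

MF-GP-UCB builds one upper confidence bound for $f$ from each fidelity and selects a maximiser of their minimum. It queries there at the lowest fidelity $m$ whose confidence width is still above a threshold $\gamma^{(m)}$. The analysis involves the set
$$\mathcal H^{(M)}=\{x:f_\star-f^{(m)}(x)\le\zeta^{(m)}+3\gamma^{(m)}\text{ for all }m<M\},$$
a small dilation $\mathcal H_n^{(M)}$ of it, and the maximum information gain $\Psi_n$.

**Theorem 2** (Kandasamy et al., 2019, Section 5.3). *With probability at least $1-\delta$, for all $\Lambda$ above a problem dependent threshold, MF-GP-UCB satisfies*
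$$S(\Lambda)\le C\sqrt{\frac{\Psi_{n_\Lambda}(\mathcal H^{(M)}_{n_\Lambda})}{n_\Lambda}\,\log\frac{2n_\Lambda}{\delta\,\mathbb P_{\rm GP}(\mathsf A)}}+\frac{\pi^2}{3n_\Lambda}.$$

The right side is at least of order $n_\Lambda^{-1/2}$, however good the approximations are. We use this theorem only for comparison.

## 4 Multi-fidelity Locate and Cover (MF-LC)

Our method estimates gradients at one suitably chosen fidelity in order to locate the maximiser. It then covers the remaining region of uncertainty with queries to $f$.

To handle boundary maxima, we locate the point $y_\star=x_\star+\nabla f(x_\star)$. First order optimality gives $\Pi y_\star=x_\star$. All ties below are broken measurably.

**Estimating a gradient.** Given $u\in\mathcal X$, an accuracy $t\le1$ and a fidelity $m$, let $\mathcal X_{u,t}=u+w_t(\mathcal X-u)\subset\mathcal X$. For each coordinate $i$, choose nodes $z_s\in\mathcal X_{u,t}$ and weights $a_s$ that minimise $\Gamma=\sum_s|a_s|$ subject to
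$$\textstyle\sum_sa_s\,p(z_s)=\partial_ip(u)\quad\text{for all }p\in\mathcal P_{q_t}.$$
By duality, $\Gamma$ is the norm of $p\mapsto\partial_ip(u)$ with respect to $\|\cdot\|_{\mathcal X_{u,t}}$. By Carathéodory's theorem, $\dim\mathcal P_{q_t}+1$ nodes suffice. The Markov and Bernstein inequalities (B4) give
$$\Gamma\le\min\Big\{\frac{Cq_t^2}{w_t},\ \frac{q_t}{w_t\operatorname{dist}(u,\partial\mathcal X)}\Big\}.\tag{1}$$
Query $f^{(m)}$ at $z_s$ exactly $\lceil t^{-2}|a_s|/\Gamma\rceil$ times, and let $\bar y_s$ be the average. The $i$th coordinate of $\mathrm{Grad}(u,t,m)$ is $\sum_sa_s\bar y_s$. Its noise is centred Gaussian with standard deviation at most $\eta t\Gamma$. A call uses at most $Ct^{-2}$ queries.

**Locating the maximiser.** Fix affinely independent points $v_0,\dots,v_d\in\mathcal X$. The constants $K,C_1,C_2\ge1$ and $\bar\rho\le1$, and the finite set $\mathcal X_0\subset\mathcal X$, are chosen in Section 6.1.1.

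> **Algorithm 1:** $\mathrm{Locate}(m,\tau,\beta,\sigma)$, for $\tau>0$, $\beta\ge1$ and $\sigma\in\{1,2\}$.
>
> 1. Put $\rho_j=4^jK\sqrt\beta\,\tau k(\tau)^\sigma$. If $\rho_0>\bar\rho$, return any $\hat y\in\mathcal X$. Otherwise let $J$ be the largest integer with $\rho_J\le\bar\rho$.
> 2. Query $f^{(m)}$ at each point of $\mathcal X_0$ exactly $\lceil K\beta\rceil$ times. Let $x_J$ be a point with the largest average.
> 3. For $j=J,J-1,\dots,0$:
>    - Put $u_l=x_j+\rho_j(v_l-x_j)$ and $G_l=\mathrm{Grad}(u_l,2^j\tau,m)$ for $l=0,\dots,d$.
>    - Choose $Q_j\in\mathcal P_2$ minimising $\sum_l|\nabla Q_j(u_l)-G_l|^2$.
>    - Let $x_{j-1}$ maximise $Q_j$ on $\mathcal X\cap B(x_j,\rho_j)$.
> 4. Return $\hat y=x_{-1}+\nabla Q_0(x_{-1})$.

Step 3 is well defined because $2^j\tau\le\rho_j\le1$.

**Choosing the fidelity.** With capital $\Lambda$, fidelity $m$ can measure a value of $f$ to within a constant times the larger of $\zeta^{(m)}$ and $\sqrt{\lambda^{(m)}/\Lambda}$. The best such accuracy is
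$$\tau_\Lambda=\min_{1\le m\le M}\max\Big\{\zeta^{(m)},\sqrt{\lambda^{(m)}/\Lambda}\Big\}.\tag{2}$$

> **Algorithm 2:** MF-LC. For epochs $i=1,2,\dots$:
>
> 1. Put $n=2^{i-1}$ and $\Lambda'=n\lambda^{(M)}$. Let $m$ attain the minimum defining $\tau_{\Lambda'}$.
> 2. Compute $\hat y=\mathrm{Locate}(m,\sqrt{C_1}\,\tau_{\Lambda'},\beta_i,\sigma)$, and take $\rho_0$ from this call.
> 3. Divide $\hat y+[-C_2\rho_0,C_2\rho_0]^d$ into $\lfloor n^{1/d}\rfloor^d$ equal cubes. For each centre $y$, query $f^{(M)}$ at $\Pi y$.

We run $T$ copies of Algorithm 2. Every copy finishes epoch $i$ before any copy begins epoch $i+1$.

- For the Matérn kernel, $T=1$ and $\sigma=1$.
- For the SE kernel on a polytope, $T$ is the number of non-empty faces, including $\mathcal X$. One copy with $\sigma=1$ runs on each face, within its affine hull. A vertex is simply queried.
- For the SE kernel on any other domain, $T=2$, with one copy for each value of $\sigma$.

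## 5 Theoretical Results

The optimal order of the regret will be
$$S_\star(\Lambda)=n_\Lambda^{-2/d}\,\omega(\tau_\Lambda)^2=\begin{cases}n_\Lambda^{-2/d}\,\tau_\Lambda^{2-2/\nu}&\text{(Matérn)},\\[2pt] n_\Lambda^{-2/d}\,\tau_\Lambda^2\,\big(\ell_{\tau_\Lambda}/\log\ell_{\tau_\Lambda}\big)^2&\text{(SE)}.\end{cases}$$

### 5.1 A Preview of our Theorems

This subsection is informal. A perturbation of $f$ of height below $\tau_\Lambda$ is hidden at every fidelity, either by bias or by noise. The narrowest such perturbation that is plausible under the prior has width $1/k(\tau_\Lambda)$, and hence slope $\omega(\tau_\Lambda)$. It moves the maximiser by about $\omega(\tau_\Lambda)$, which is therefore the best possible accuracy for $x_\star$.

Placing $n_\Lambda$ points in a ball of that radius brings one of them within $n_\Lambda^{-1/d}\omega(\tau_\Lambda)$ of $x_\star$. The regret is the square of this distance.

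### 5.2 The Upper Bound

**Theorem 3.** *Fix $\delta\in(0,1)$. The constants in MF-LC can be chosen so that the following hold.*

*(a) Take $\beta_i=1$. For each $\Lambda\ge2T\lambda^{(M)}$, with $\mathbb P$-probability at least $1-\delta$,*
$$S(\Lambda)\le C\,S_\star(\Lambda).$$

*(b) Take $\beta_i=1+2\log i$. With $\mathbb P$-probability at least $1-\delta$, simultaneously for all $\Lambda\ge2T\lambda^{(M)}$,*
$$S(\Lambda)\le C\,S_\star(\Lambda)\log\log(8n_\Lambda).$$

*There is one exception. If the kernel is SE and $\mathcal X$ is not a polytope, then on the event $x_\star\in\partial\mathcal X$ both right sides are multiplied by $k(\tau_\Lambda)^2$.*

Since $\tau_\Lambda\le n_\Lambda^{-1/2}$, the quantity $S_\star(\Lambda)$ is at most $n_\Lambda^{-1-2/d+1/\nu}$ for the Matérn kernel. For the SE kernel it is at most $n_\Lambda^{-1-2/d}$ up to logarithms. In every case, including the exceptional one, this improves Theorem 2 by a power of $n_\Lambda$. The dependence on $\mathbb P_{\rm GP}(\mathsf A)$ has also disappeared.

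### 5.3 The Lower Bound

A maximum at a corner of $\mathcal X$ can be found exactly, so the lower bound concerns interior maxima.

**Theorem 4.** *For each $\delta\in(0,1)$ there is $c>0$ with the following property. Let $\Lambda\ge\lambda^{(M)}$ and $n\ge1$. Consider any adaptive, possibly randomised strategy that spends at most $\Lambda$ and then outputs a list $\mathcal L\subset\mathcal X$ of at most $n$ points. Then*
$$\mathbb P\Big(x_\star\in\operatorname{int}\mathcal X,\ \min_{x\in\mathcal L}\big(f_\star-f(x)\big)\le c\,n^{-2/d}\omega(\tau_\Lambda)^2\Big)\le\delta.$$
*In particular, every strategy satisfies $\mathbb P\big(x_\star\in\operatorname{int}\mathcal X,\ S(\Lambda)\le cS_\star(\Lambda)\big)\le\delta$. Moreover, $\mathbb P(x_\star\in\operatorname{int}\mathcal X)\ge p_0$ for some $p_0>0$ depending only on $\kappa$, $\mathcal X$ and $M$.*

Thus $S_\star(\Lambda)$ cannot be improved at any fixed failure probability below $p_0$. Under noise the learner may not know which queried point was best, so we also record the result for one recommendation.

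**Corollary 5.** *For the Matérn kernel and $\Lambda\ge\lambda^{(M)}$, one can spend at most $\Lambda$ and recommend a point $\hat x$ such that $f_\star-f(\hat x)\le C\omega(\tau_\Lambda)^2$ with probability at least $1-\delta$. For the SE kernel, with the same probability, this bound holds or $x_\star\in\partial\mathcal X$. By Theorem 4 with $n=1$, the order is optimal.*

The formula for $S_\star$ has three consequences.

First, the approximations improve the order exactly when some single fidelity has both $\lambda^{(m)}\ll\lambda^{(M)}$ and $\zeta^{(m)}\ll n_\Lambda^{-1/2}$. Once $\Lambda\ge\lambda^{(M)}/(\zeta^{(M-1)})^2$, they save at most a constant factor, however cheap they are.

Second, the gain before that point can be polynomial. Take the Matérn kernel with $M=2$ and $\Lambda=n\lambda^{(2)}$. If $\lambda^{(1)}=n^{-s}\lambda^{(2)}$ and $\zeta^{(1)}=n^{-(1+s)/2}$ for some $s>0$, the optimal regret has order $n^{-2/d-(1+s)(1-1/\nu)}$.

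Third, for the Matérn kernel a sufficiently cheap fidelity with bias $\zeta$ yields, on its own, a recommendation with regret of order $\zeta^{2-2/\nu}$. For small $\zeta$ this is far below the $2\zeta$ guaranteed by comparing function values.

## 6 Proofs

**Roadmap.** We first show that the conditioned prior retains an independent Gaussian component and has tails no heavier than those of a GP. This gives regularity near $x_\star$ uniformly in the $\zeta^{(m)}$. For the upper bound, each round of Algorithm 1 shrinks a ball containing $x_\star$ by a factor of four. For the lower bound, we perturb $f$ near each possible position of $x_\star$ and sum the resulting errors.

Put $\bar f=M^{-1}\sum_mf^{(m)}$, $g^{(m)}=f^{(m)}-f$ and $g=(g^{(m)})_{m<M}$. Then $f=\bar f-M^{-1}\sum_{m<M}g^{(m)}$, and $F$ is a function of $(\bar f,g)$.

**Lemma 6.** *(i) Under $\mathbb P$, the process $\bar f$ has law $\mathcal{GP}(0,\kappa/M)$ and is independent of $g$.*

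*(ii) Let $R$ be the supremum of the absolute values of countably many Gaussian linear functionals of $F$. Then $\mathbb P(R>t)\le\mathbb P_{\rm GP}(R>t)$. If $\mathbb E_{\rm GP}R\le1$, this is at most $Ce^{-ct^2}$.*

*Proof.* Under $\mathbb P_{\rm GP}$, the processes $\bar f$ and $g$ are jointly Gaussian and uncorrelated. The event $\mathsf A$ depends only on $g$, which gives (i). For (ii), apply the Gaussian correlation inequality (B1) to $\mathsf A$ and $\{R\le t\}$, and then use (B2). ∎

Part (ii) covers $\|f\|_{2,\alpha}$ and every continuous seminorm on $C^1(\mathcal X)$.

**Lemma 7.** *Let $R$ be a continuous seminorm on $C^1(\mathcal X)$ with $\mathbb E_{\rm GP}R(f)\le1$. For $z\in\mathcal X$, $v\in\mathbb R^d$ and $s,t\ge0$,*
$$\mathbb P\big(R(f)\ge t,\ |\nabla f(z)-v|\le s\big)\le Cs^de^{-ct^2}.$$

*Proof.* The vector $Z=\nabla\bar f(z)$ is Gaussian, with a non-degenerate covariance that does not depend on $z$. Gaussian regression and Lemma 6(i) give $f=f^\circ+\sum_iZ_i\psi_i$, where the $\psi_i$ are deterministic, $f^\circ$ is independent of $Z$, and $\nabla f(z)=\nabla f^\circ(z)+Z$.

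Jensen's inequality gives $\mathbb E|Z_i|\,R(\psi_i)\le\mathbb ER(\bar f)\le1$. Hence $|R(f)-R(f^\circ)|\le C|Z|$. With Lemma 6(ii), this yields $\mathbb P(R(f^\circ)\ge t/2)\le Ce^{-ct^2}$.

Given $f^\circ$, the gradient condition confines $Z$ to a ball of radius $s$. The case $R(f^\circ)\ge t/2$ therefore contributes at most $Cs^de^{-ct^2}$. In the other case, $R(f)\ge t$ forces $|Z|\ge ct$, where the density of $Z$ is at most $Ce^{-ct^2}$. ∎

**Lemma 8.** *Given $\delta$, there are constants $L\ge1$ and $a,b\in(0,1]$ such that the following hold together on an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-\delta/2$.*

- *(G1) $\|f\|_{2,\alpha}\le L$.*
- *(G2) $f_\star-f(x)\ge a|x-x_\star|^2$ for all $x\in\mathcal X$.*
- *(G3) Either $x_\star\in\partial\mathcal X$ or $\operatorname{dist}(x_\star,\partial\mathcal X)\ge b$.*

*Proof.* By Lemma 6(ii), (G1) fails with probability at most $\delta/6$ when $L$ is large.

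For (G2), let $\phi_0(x)=e^{-|x|^2/2}$ and $\phi_i(x)=x_i\phi_0(x)$ for $1\le i\le d$. These belong to $\mathbb H$ by (B5). Since $x_i=\phi_i/\phi_0$, we have $|x-x'|\le C\max_{0\le i\le d}|\phi_i(x)-\phi_i(x')|$ on $\mathcal X$.

Fix $\phi=\phi_i$. By Lemma 6(i), $f=f^\circ+Z\phi$, where $Z$ is independent of $f^\circ$ and is Gaussian with a fixed positive variance. Condition on $f^\circ$. The function $\Phi(s)=\max_{\mathcal X}(f^\circ+s\phi)$ is convex, and the measure $\Phi''$ has mass at most $2\|\phi\|_\infty$. By the maximal inequality (B7), for any $A>0$ we have, outside an event of probability $C/A$,
$$\Phi''([Z-t,Z+t])\le At\quad\text{for all }t>0.$$
In that case $\Phi$ is differentiable at $Z$. Its derivative there is $\phi(x_\star)$, because this number is a subgradient. So for all real $t$ and all $x\in\mathcal X$,
$$f(x)+t\phi(x)\le\Phi(Z+t)\le f_\star+t\phi(x_\star)+At^2/2.$$
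Optimising over $t$ gives $f_\star-f(x)\ge(\phi(x)-\phi(x_\star))^2/(2A)$. A union bound over $i$ shows that (G2) fails with probability at most $Ca$. In particular, $x_\star$ is almost surely unique.

For (G3), cover the points of $\mathcal X$ within distance $b$ of $\partial\mathcal X$ by $Cb^{1-d}$ balls of radius $b$ centred in $\mathcal X$. If (G1) holds and (G3) fails, then $\nabla f(x_\star)=0$, so $|\nabla f(z)|\le Lb$ at one of the centres $z$. By Lemma 7 with $t=0$, this has probability at most $CL^db$. Now take $a$ and $b$ small. ∎

Finally, suppose that (G1) holds and $|y-y_\star|\le s$, and put $x=\Pi y$. Then
$$|x-x_\star|\le s,\qquad|\nabla f(x)-(y-x)|\le(L+2)s,\qquad f_\star-f(x)\le(1+L/2)s^2.\tag{3}$$
The first two bounds hold because $\Pi$ is 1-Lipschitz and $\nabla f(x_\star)=y_\star-x_\star$. For the third, the projection inequality $(y-x)\cdot(x_\star-x)\le0$ gives
$$\nabla f(x_\star)\cdot(x_\star-x)\le(y_\star-y)\cdot(x_\star-x)-|x_\star-x|^2\le s^2,$$
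and Taylor's formula finishes the argument.

### 6.1 The Upper Bound

The main step is the following guarantee for Algorithm 1, proved in Section 6.1.1. Let $\mathcal G'=\mathcal G\cap\{x_\star\in\operatorname{int}\mathcal X\}$ if the kernel is SE and $\sigma=1$, and let $\mathcal G'=\mathcal G$ otherwise. Recall that $\sigma=1$ for the Matérn kernel.

**Lemma 9.** *The constants can be chosen so that the following hold whenever $\tau>0$, $\zeta^{(m)}\le\tau$ and $\beta\ge1$. Algorithm 1 makes at most $C_1\tau^{-2}$ queries, and*
$$\mathbb P\big(\mathcal G'\cap\{|\hat y-y_\star|>C_2\rho_0\}\big)\le\tfrac\delta2e^{-\beta}.$$

**Proof of Theorem 3.** We first bound the cost of an epoch and then its regret.

*Bounding the cost.* In epoch $i$, the accuracy $\tau=\sqrt{C_1}\tau_{\Lambda'}$ satisfies $\zeta^{(m)}\le\tau$. By Lemma 9 and (2), step 2 costs at most $\lambda^{(m)}/\tau_{\Lambda'}^2\le\Lambda'$. Step 3 also costs at most $\Lambda'$. All copies therefore finish epoch $i$ within capital $T(2^{i+1}-2)\lambda^{(M)}$.

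Given $\Lambda\ge2T\lambda^{(M)}$, take the largest $i$ for which this amount is at most $\Lambda$. Then $\Lambda'\le\Lambda<8T\Lambda'$. Hence $n_\Lambda/(8T)\le n\le n_\Lambda$ and $\tau_\Lambda\le\tau\le C\tau_\Lambda$.

*Bounding the regret.* Suppose that $\mathcal G'$ holds and that $|\hat y-y_\star|\le C_2\rho_0$ in this epoch. Then some centre in step 3 lies within $C\rho_0n^{-1/d}$ of $y_\star$. By (3) and the monotonicity of $k$,
$$S(\Lambda)\le C\rho_0^2n^{-2/d}\le C\beta_i\,n_\Lambda^{-2/d}\,\tau_\Lambda^2\,k(\tau_\Lambda)^{2\sigma}.\tag{4}$$
For (a), use Lemma 8 and apply Lemma 9 to this epoch. For (b), apply Lemma 9 to every epoch, noting that $\sum_ie^{-\beta_i}<1$ and $\beta_i\le C\log\log(8n_\Lambda)$. This settles the Matérn case.

*The SE kernel.* Give each copy failure probability $\delta/T$. On a domain that is not a polytope, use (4) with $\sigma=1$ if $x_\star$ is interior, and with $\sigma=2$ otherwise.

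On a polytope, $x_\star$ is a vertex or lies in the relative interior of a face of dimension $d'\in\{1,\dots,d\}$. The kernel restricted to a face is again SE. Lemma 6 and the bias bounds pass to restrictions, and they are the only properties of $\mathbb P$ used in proving (4). So the copy on that face satisfies (4) with $\sigma=1$ and with $n_\Lambda^{-2/d'}\le n_\Lambda^{-2/d}$ in place of $n_\Lambda^{-2/d}$. ∎

**Proof of Corollary 5.** Run $\mathrm{Locate}(m,\sqrt{C_1}\tau_\Lambda,1,1)$ with $m$ attaining the minimum in (2), and recommend $\hat x=\Pi\hat y$. Apply Lemmas 8 and 9, followed by (3). ∎

#### 6.1.1 Proof of Lemma 9

We need to control the approximation error near the random point $x_\star$ without paying for a union bound over the whole domain. The next lemma, proved in Section 6.1.2, does this.

**Lemma 10.** *For $t\in(0,1]$, $A\ge1$ and $s\ge0$,*
$$\mathbb P\Big(\text{(G1) holds and }\sup_{u\in\mathcal X\cap B(x_\star,Aw_t)}r_t(f;\mathcal X_{u,t})>st\Big)\le CA^de^{-cs^2}.$$

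In what follows $K$ is chosen last, and no other constant depends on it.

*The number of queries.* Step 2 is reached only if $K\sqrt\beta\,\tau\le1$. It then uses at most $2|\mathcal X_0|K\beta\le C\tau^{-2}$ queries. Step 3 uses at most $C\sum_{j\ge0}(2^j\tau)^{-2}$. These bounds define $C_1$.

Put $C_2=(D+L+2)/\bar\rho$. If the algorithm stops at step 1, then $|\hat y-y_\star|\le D+L\le C_2\rho_0$ on $\mathcal G$. From now on assume $\rho_0\le\bar\rho$ and work on $\mathcal G'$.

*One round.* Suppose that
$$|x_j-x_\star|\le\rho_j\qquad\text{and}\qquad\max_l|G_l-\nabla f(u_l)|\le\epsilon\rho_j.\tag{5}$$
Let $P$ be the second order Taylor polynomial of $f$ at $x_j$, so that $|\nabla(f-P)(u)|\le L|u-x_j|^{1+\alpha}$. Since $P$ competes with $Q_j$ in the least squares problem, each $|\nabla(Q_j-P)(u_l)|$ is at most a multiple of $(\epsilon+L\bar\rho^\alpha)\rho_j$.

The map $\nabla(Q_j-P)$ is affine. The points of $B(x_j,\rho_j)$ have uniformly bounded barycentric coordinates with respect to $u_0,\dots,u_d$. Therefore
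$$E:=\|\nabla(Q_j-f)\|_{\mathcal X\cap B(x_j,\rho_j)}\le C_3(\epsilon+L\bar\rho^\alpha)\rho_j,$$
where $C_3$ depends only on $\mathcal X$. Choose $\epsilon$ and $\bar\rho$ so that $C_3(\epsilon+L\bar\rho^\alpha)\le a/4$ and $(D+1)\bar\rho\le b/2$.

Since $Q_j(x_{j-1})\ge Q_j(x_\star)$, (G2) gives
$$a|x_{j-1}-x_\star|^2\le(f-Q_j)(x_\star)-(f-Q_j)(x_{j-1})\le E\,|x_{j-1}-x_\star|.$$
Thus $|x_{j-1}-x_\star|\le\rho_j/4=\rho_{j-1}$. When $j=0$ we also obtain $|\hat y-y_\star|\le(1+L)\rho_0/4+E\le C_2\rho_0$.

*The gradient estimates.* Assume the first condition in (5), and put $t=2^j\tau$. Each $u=u_l$ satisfies $|u-x_\star|\le(D+1)\rho_j\le b/2$. By (1), and by (G3) in the SE case with $\sigma=1$,
$$\Gamma+1/w_t\le Ck(t)^\sigma.$$
The difference rule is exact on $\mathcal P_{q_t}$, and $\|f^{(m)}-f\|_\infty\le t$. So each coordinate of $G_l-\nabla f(u)$ has absolute value at most
$$(\Gamma+1/w_t)\,r_t(f;\mathcal X_{u,t})+\Gamma t+\eta\Gamma t|Z|.$$
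Here $Z$ is the standardised noise, which is standard normal given $F$ and the earlier observations.

Let $s_j=\epsilon'2^jK\sqrt\beta$, and suppose $s_j\ge1$. Call round $j$ *bad* if one of its $d(d+1)$ noise variables has $|Z|>s_j$, or if $r_t(f;\mathcal X_{u,t})>s_jt$ for some $u\in\mathcal X\cap B(x_\star,(D+1)\rho_j)$. In a round that is not bad,
$$|G_l-\nabla f(u_l)|\le Cs_j\,t\,k(t)^\sigma\le C\epsilon'\rho_j.$$
Fix $\epsilon'$ so that the right side is at most $\epsilon\rho_j$. The second condition in (5) then holds.

For the Matérn kernel, $\rho_j/w_t\le4^jK\sqrt\beta\,\tau^{1-2/\nu}\le Cs_j^2$. For the SE kernel, $\rho_j/w_t\le1$. Lemma 10 with $A=Cs_j^2$ and the Gaussian tail bound now give
$$\mathbb P(\mathcal G'\cap\{\text{round }j\text{ is bad}\})\le Cs_j^{2d}e^{-cs_j^2}\le Ce^{-c4^jK^2\beta}.$$

*The initial point.* Put $\epsilon_0=a\bar\rho^2/80$, and let $\mathcal X_0$ be an $(\epsilon_0/L)$-net of $\mathcal X$. For $K\ge1/\epsilon_0$, the bias in step 2 is at most $\tau\le1/K\le\epsilon_0$. Outside an event of probability $Ce^{-cK\beta}$, all the averaged noises are at most $\epsilon_0$ in absolute value. Then $f_\star-f(x_J)\le5\epsilon_0$, and (G2) gives $|x_J-x_\star|\le\bar\rho/4<\rho_J$.

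By induction, (5) holds in every round, outside an event of probability at most
$$Ce^{-cK\beta}+C\textstyle\sum_{j\ge0}e^{-c4^jK^2\beta}.$$
Choose $K\ge\max\{1/\epsilon',1/\epsilon_0\}$ so large that this is at most $\frac\delta2e^{-\beta}$ for all $\beta\ge1$. ∎

#### 6.1.2 Proof of Lemma 10

Write $w=w_t$. Under (G1), $y_\star$ lies within distance $L$ of $\mathcal X$. Cover that neighbourhood by $Cw^{-d}$ balls of radius $w$. For each centre $y$, put $x=\Pi y$, and cover $\mathcal X\cap B(x,(A+1)w)$ by $CA^d$ balls $B(z,w)$ with $z\in\mathcal X$.

If $u\in\mathcal X\cap B(z,w)$, then $\mathcal X_{u,t}\subset B(z,(D+1)w)$. By (3), the event in the lemma therefore implies that some pair $(y,z)$ satisfies
$$|\nabla f(x)-(y-x)|\le(L+2)w\quad\text{and}\quad r_t\big(f;\mathcal X\cap B(z,(D+1)w)\big)>st.$$
By Lemmas 1(i) and 7, this has probability at most $Cw^de^{-cs^2}$ for each pair. There are at most $CA^dw^{-d}$ pairs. ∎

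### 6.2 The Lower Bound

Write $\tau=\tau_\Lambda\le1$, $k=k(\tau)$ and $\omega=\omega(\tau)$. Call a fidelity *fine* if $\zeta^{(m)}<\tau$ and *coarse* otherwise. Fidelity $M$ is fine. By (2), every fine fidelity has $\lambda^{(m)}\ge\Lambda\tau^2$, so a strategy makes at most $\tau^{-2}$ fine queries.

For $h\in\mathbb H$, let $F\oplus h$ be obtained by adding $h$ to every fine function. Let $\Delta(h)$ be the total variation distance between the laws of $F$ and $F\oplus h$ under $\mathbb P$.

The constraints in $\mathsf A$ could make a particular shift easy to detect. The next lemma, proved in Section 6.2.1, shows that they cannot do so for many well separated shifts at once.

**Lemma 11.** *For every finite family $(h_z)$ in $\mathbb H$,*
$$\sum_z\Delta(h_z)\le\sqrt M\sum_z\|h_z\|_{\mathbb H}+\frac{Ck^d}{\tau}\Big\|\sum_z|h_z|\Big\|_\infty.$$

**Proof of Theorem 4.** Take $L$ and $a$ from Lemma 8. For $\epsilon\in(0,1)$ put $\varrho=\epsilon^2\omega n^{-1/d}$. Let $U$ be the union of the closed balls of radius $\varrho$ around the points of $\mathcal L$. If $\mathcal G$ holds, $x_\star$ is interior, and the list has regret at most $a\varrho^2$, then $U$ contains a critical point of $f$. It therefore suffices to prove
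$$p:=\mathbb P\big(\|\nabla^2f\|_\infty\le L\text{ and }\nabla f(x)=0\text{ for some }x\in U\cap\mathcal X\big)\le C\epsilon.\tag{6}$$

*Dividing the domain.* Let $\mathcal Z$ be a maximal $(c_1/k)$-separated subset of $\mathcal X$. Its closed Voronoi cells $\mathcal V_z\subset\mathcal X\cap B(z,c_1/k)$ overlap only in null sets. A volume comparison gives
$$|\mathcal Z|\le Ck^d,\qquad\sup_x\sum_{z\in\mathcal Z}(1+k|x-z|)^{-d-1}\le C.\tag{7}$$
Let $I_z(F,U)$ be the indicator of the event in (6) with $\mathcal V_z$ in place of $\mathcal X$. For any tuple $F$ of $C^2$ functions, whether or not it satisfies $\mathsf A$, let $\mathbb Q_F$ be the law of the strategy's history and output. Put
$$\varphi_z(F)=\int I_z(F,U)\,d\mathbb Q_F.$$
Then $p\le\sum_z\mathbb E\varphi_z(F)$ and
$$0\le\varphi_z(F)\le\sup_UI_z(F,U)\le\mathbf 1\{|\nabla f(z)|\le L/k\}.\tag{8}$$
By Lemma 6(i), the last indicator has expectation at most $Ck^{-d}$ over $\bar f$. This holds for every fixed $g$ and after any deterministic shift of $\bar f$.

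Fix $\theta$ with $|\theta|\le1$, and let $h=\epsilon h_{z,\theta}$, using Lemma 1(iii) with $t=\tau$.

*Shifting the prior.* The map $F\mapsto F\oplus h$ shifts $g$ deterministically. It also adds to $\bar f$ a multiple $h'$ of $h$, with coefficient in $(0,1]$. The average of $\varphi_z$ over $\bar f$ is a function of $g$ with values in $[0,Ck^{-d}]$. So shifting $g$ alone changes $\mathbb E\varphi_z$ by at most $Ck^{-d}\Delta(h)$.

Next fix $g$. By the Cameron–Martin formula (B3),
$$\frac{d}{ds}\,\mathbb E_{\bar f}\,\varphi_z(\bar f+sh',g)=\mathbb E_{\bar f}\big[\varphi_z(\bar f+sh',g)\,W\big],$$
where $W$ is centred, jointly Gaussian with $\bar f$, and has variance $M\|h'\|_{\mathbb H}^2\le C\epsilon^2$.

Gaussian regression gives $\mathbb E\big[|W|\,\big|\,\nabla\bar f(z)=v\big]\le C\epsilon(1+|v|)$. The density of $\nabla\bar f(z)$ multiplied by $1+|v|$ is bounded. By (8), the derivative is therefore at most $C\epsilon k^{-d}$ in absolute value. Integrating over $s\in[0,1]$ and combining the two shifts,
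$$\mathbb E\varphi_z(F)\le\mathbb E\varphi_z(F\oplus h)+Ck^{-d}\big(\epsilon+\Delta(h)\big).\tag{9}$$

*Restoring the observations.* Only fine queries distinguish $F$ from $F\oplus h$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb Q_F,\mathbb Q_{F\oplus h})\le\frac{\tau^{-2}\|h\|_\infty^2}{2\eta^2}\le C\epsilon^2.$$
Apply Pinsker's inequality for each $F$, and then (8) with $F\oplus h$ in place of $F$. This yields
$$\mathbb E\varphi_z(F\oplus h)\le\mathbb E\int I_z(F\oplus h,U)\,d\mathbb Q_F+C\epsilon k^{-d}.\tag{10}$$

*Averaging over the shift.* On the right of (10), the law of $(F,U)$ does not depend on $\theta$. Fix $(F,U)$ and write $f_\theta=f+\epsilon h_{z,\theta}$. Let $\Theta_z$ be the set of $\theta$ in the unit ball for which $I_z(F\oplus\epsilon h_{z,\theta},U)=1$.

Take $\theta,\theta'\in\Theta_z$, with corresponding critical points $x,x'\in U\cap\mathcal V_z$. By Lemma 1(iii),
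$$\tfrac12\epsilon\omega|\theta-\theta'|\le|\nabla f_\theta(x')-\nabla f_{\theta'}(x')|=|\nabla f_\theta(x')-\nabla f_\theta(x)|\le L|x-x'|.$$
So $\Theta_z$ is the image of a subset of $U\cap\mathcal V_z$ under a map with Lipschitz constant $2L/(\epsilon\omega)$. Consequently,
$$\sum_z\operatorname{vol}(\Theta_z)\le\Big(\frac{2L}{\epsilon\omega}\Big)^d\operatorname{vol}(U)\le Cn\Big(\frac{\varrho}{\epsilon\omega}\Big)^d=C\epsilon^d.$$

Lemma 11, Lemma 1(iii) and (7) give $\sum_z\Delta(\epsilon h_{z,\theta})\le C\epsilon k^d$. Now sum (9) and (10) over $z$, and average over $\theta$ in the unit ball. We obtain $p\le C\epsilon^d+C\epsilon$, which proves (6). Choose $\epsilon$ so that $p\le\delta/2$, and set $c=a\epsilon^4$. The claim about $S(\Lambda)$ follows by taking $\mathcal L$ to be the set of points queried at fidelity $M$.

*Interior maxima.* By Lemma 6(ii), there is a constant $C_4$ with $\mathbb P(\|f-\bar f\|_\infty\le C_4)\ge1/2$. This event depends only on $g$. Fix an interior point $z_0$. Since $\mathbb H$ is dense in $C(\mathcal X)$, the law of $\bar f$ has full support. Hence $\bar f(z_0)>\max_{\partial\mathcal X}\bar f+2C_4$ with a fixed positive probability. The two events are independent, and together they force $x_\star\in\operatorname{int}\mathcal X$. ∎

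#### 6.2.1 Proof of Lemma 11

*Finitely many constraints.* For a finite set $X\subset\mathcal X$, let $\mathsf A_X$ impose the constraints of $\mathsf A$ only at the points of $X$. Put $\mathbb P_X=\mathbb P_{\rm GP}(\cdot\mid\mathsf A_X)$. Along an increasing sequence of finite sets with dense union, $\mathsf A_X$ decreases to $\mathsf A$, so $\mathbb P_X\to\mathbb P$ in total variation. It suffices to prove the lemma for the corresponding distance $\Delta_X$, with a constant independent of $X$.

*Infinitesimal shifts.* Let $m$ be coarse and $x\in X$. By (B6), the variable $g^{(m)}(x)$ has under $\mathbb P_X$ a bounded, even, log-concave density on $[-\zeta^{(m)},\zeta^{(m)}]$. This density is monotone on $[0,\zeta^{(m)}]$, so the limit
$$\pi_m(x)=\lim_{s\downarrow0}s^{-1}\,\mathbb P_X\big(|g^{(m)}(x)|>\zeta^{(m)}-s\big)$$
exists and is finite.

Let $W=\sum_{m\text{ fine}}W^{(m)}(h)$. Its variance under $\mathbb P_{\rm GP}$ is $V\le M\|h\|_{\mathbb H}^2$. By (B3), for $s>0$,
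$$\begin{aligned}\Delta_X(sh)&=\mathbb E_X\Big(1-\mathbf 1_{\mathsf A_X}\big(F\oplus(-sh)\big)\,e^{sW-s^2V/2}\Big)_+\\&\le\mathbb P_X\big(F\oplus(-sh)\notin\mathsf A_X\big)+s\,\mathbb E_X|W|+s^2V/2.\end{aligned}$$
By (B1), $\mathbb E_X|W|\le\sqrt V$.

The shift leaves $g^{(m)}$ unchanged when $m$ is fine. So it can violate $\mathsf A_X$ only if $|g^{(m)}(x)|>\zeta^{(m)}-s|h(x)|$ for some coarse $m$ and some $x\in X$. The triangle inequality gives $\Delta_X(h)\le l\,\Delta_X(h/l)$ for every integer $l\ge1$. Letting $l\to\infty$,
$$\Delta_X(h)\le\sqrt M\|h\|_{\mathbb H}+\sum_{m\text{ coarse}}\ \sum_{x\in X}\pi_m(x)\,|h(x)|.$$
Summing over the family $(h_z)$, it remains to prove that for each coarse $m$,
$$\sum_{x\in X}\pi_m(x)\le Ck^d/\tau.\tag{11}$$

*The total weight of the constraints.* Write $\zeta=\zeta^{(m)}\ge\tau$ and $H(u)=\mathbb P_X(\|g^{(m)}\|_X\le u)$. For $x\ne x'$, the pair $(g^{(m)}(x),g^{(m)}(x'))$ has a bounded density. Both coordinates therefore exceed $\zeta-s$ in absolute value with probability $O(s^2)$. Bonferroni's inequalities give
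$$\sum_x\pi_m(x)=\lim_{s\downarrow0}\frac{1-H(\zeta-s)}{s}.$$
By (B6), $H$ is log-concave, and $H(\zeta)=1$. So for $s\le\zeta/4$,
$$1-H(\zeta-s)\le-\log H(\zeta-s)\le-\frac{4s}{\zeta}\log H(3\zeta/4).$$
Thus (11) follows once we show that $H(3\zeta/4)\ge e^{-Ck^d}$.

*Contracting finitely many coordinates.* Take $e_1,\dots,e_N$ from Lemma 1(ii) with $t=\tau$. Put $Z_i=W^{(m)}(e_i)$ and $Z_i'=W^{(M)}(e_i)$, and write
$$g^{(m)}=\textstyle\sum_i(Z_i-Z_i')e_i+g^\circ.$$
Under $\mathbb P_{\rm GP}$, the process $g^\circ$ is independent of $(Z,Z')$. It is distributed as $\sqrt2$ times the remainder in Lemma 1(ii). The event
$$\mathcal K=\{\|g^\circ\|_\infty\le\tau/2,\ |Z'|^2\le2N\}$$
therefore has $\mathbb P_{\rm GP}(\mathcal K)\ge\frac12e^{-Ck^d}$. By (B1), $\mathbb P_X(\mathcal K)\ge\frac12e^{-Ck^d}$ as well.

Now replace $Z$ by $(Z+Z')/2$, keeping $f^{(m)}-\sum_iZ_ie_i$ and all the other functions fixed. This turns $g^{(m)}$ into $(g^{(m)}+g^\circ)/2$ and changes no other difference. It therefore maps $\mathcal K\cap\mathsf A_X$ into $\mathsf A_X\cap\{\|g^{(m)}\|_X\le3\zeta/4\}$.

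Under $\mathbb P_{\rm GP}$, the vector $Z$ is standard normal and independent of everything held fixed. The map has Jacobian $2^{-N}$. On $\mathcal K$ we have $|(Z+Z')/2|^2\le|Z|^2+N$, so the Gaussian density at the image is at least $e^{-N/2}$ times the density at $Z$. A change of variables gives
$$H(3\zeta/4)\ge2^{-N}e^{-N/2}\,\mathbb P_X(\mathcal K)\ge e^{-Ck^d}.\qquad∎$$

## 7 Conclusion

In this model the fidelities affect the optimal order of the simple regret only through the number $\tau_\Lambda$. A strategy that locates the maximiser at one fidelity and covers the remaining uncertainty at the highest fidelity attains that order.

Some questions remain open. We have not optimised the dependence of the constants on $\delta$, $M$ or the domain, and we do not recover the logarithmic dependence on $1/\delta$ in Theorem 2. We do not know whether the iterated logarithm in Theorem 3(b) is necessary, or the extra factor in the exceptional SE case. MF-LC was designed to identify the optimal order, and we have not tested it empirically.

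## Appendix A. Proof of Lemma 1

Write $w=w_t$, $q=q_t$ and $\ell=\ell_t$. Bold letters denote multi-indices.

For (iii) we take $h_{z,\theta}(x)=tk\,\big(\theta\cdot(x-z)\big)\,\chi_z(x)$, where $\chi_z$ will satisfy, on $\mathcal X$,
$$\chi_z(z)=1,\qquad|\nabla\chi_z|\le Ck,\qquad|\chi_z(x)|\le C(1+k|x-z|)^{-d-2}.\tag{12}$$
These conditions give the decay bound. They also give $|\nabla h_{z,\theta}(x)-tk\theta|\le Ctk^2|\theta||x-z|$, which yields the gradient bound for small $c_1$. So for (iii) we need only construct $\chi_z$ and bound the norm.

**The Matérn kernel.** (i) Extend $f$ to a stationary field on $\mathbb R^d$. Write $f=f_{\rm lo}+f_{\rm hi}$ by splitting the spectral measure at $|\xi|=1/w$. Integrating the spectral density gives
$$\mathbb E|\partial^{\mathbf j}u(x)|^2\le Cw^{2\nu-2|\mathbf j|}$$
for $u=f_{\rm hi}$ with $|\mathbf j|\le2$, and for $u=f_{\rm lo}$ with $|\mathbf j|\in\{q+1,q+2\}$.

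By (B2), the expected suprema of $|f_{\rm hi}|$, $w|\nabla f_{\rm hi}|$ and $w^{q+1}|\nabla^{q+1}f_{\rm lo}|$ on $B(z,(D+1)w)$ are all at most $Cw^\nu=Ct$. Take $p$ to be the Taylor polynomial of $f_{\rm lo}$ at $z$ of degree $q$.

(ii) Take $N=0$ and use the small ball bound in (B5).

(iii) Let $\chi_z(x)=\chi(k(x-z))$ for a fixed smooth, compactly supported $\chi$ with $\chi(0)=1$. Then (12) holds. Scaling in the Sobolev space of order $\nu+d/2$ gives $\|h_{z,\theta}\|_{\mathbb H}\le C|\theta|tk^\nu=C|\theta|$.

**The SE kernel.** Here $\max\{e,\sqrt\ell\}\le k\le\ell$ and $k\log k\le\ell$. There are at most $d^l$ multi-indices of order $l$, and each has $\mathbf j!\ge(l/(ed))^l$. So for each constant $A$ there is $A'$ such that, whenever $C_0\ge\max\{A',8\}$,
$$\sum_{|\mathbf j|>q}\frac{A^{|\mathbf j|}}{\sqrt{\mathbf j!}}\le\sum_{l>q}\Big(\frac{A'}{l}\Big)^{l/2}\le3k^{-q/2}\le3e^{-C_0\ell/4}\le\frac t6.\tag{13}$$

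(i) The sample paths extend to entire functions, and $\mathbb E|\partial^{\mathbf j}f(0)|^2=\prod_i(2j_i-1)!!\le2^{|\mathbf j|}\mathbf j!$. Take $p$ to be the Taylor polynomial at the origin of degree $q$, and apply (13).

(ii) Take the basis functions in (B5) with $|\mathbf j|\le q$. There are at most $Ck^d$ of them. By (13), the remainder has expected supremum at most $t/6$. Markov's inequality gives the claim.

(iii) Let $l$ be the least odd integer with $l\ge c_0k$, where $c_0\in(0,1]$ is chosen below. Put $v(s)=\sin(l\arcsin s)/(ls)$. Up to sign, this is the $l$th Chebyshev polynomial divided by $ls$. It is therefore a polynomial of degree $l-1$ with $v(0)=1$, and the absolute values of its coefficients sum to at most $3^l$.

On $[-1,1]$ we have $|v(s)|\le\min\{1,1/(l|s|)\}$. By (B4), $|v'|\le2l$ on $[-\frac12,\frac12]$. Hence
$$\chi_z(x)=e^{-|x-z|^2/2}\prod_{i=1}^dv\Big(\frac{x_i-z_i}{2D}\Big)^{d+2}$$
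satisfies (12).

The function $(x_i-z_i)\chi_z(x)$ is $e^{-|x-z|^2/2}$ times a polynomial in $x-z$. That polynomial has degree at most $Cl$ and absolute coefficient sum at most $C^l$. Using the basis in (B5) centred at $z$,
$$\|h_{z,\theta}\|_{\mathbb H}\le|\theta|\,tk\,e^{Cl\log(2l)}\le|\theta|\,t\,e^{Cc_0\ell+C\log\ell},$$
with $C$ independent of $c_0$. For small $c_0$ this is at most $C|\theta|te^\ell\le C|\theta|$. ∎

## Appendix B. Some Ancillary Results

**(B1) Gaussian correlation** (Royen, 2014). If $\mu$ is a centred Gaussian measure on $\mathbb R^n$ and $E,E'$ are closed, symmetric and convex, then $\mu(E\cap E')\ge\mu(E)\mu(E')$. By monotone limits, this extends to events defined by countably many constraints $|Y_i|\le t_i$ on jointly centred Gaussian variables.

**(B2) Gaussian suprema** (Adler and Taylor, 2007, Chapters 1 and 2). If $R=\sup_i|Y_i|$ for such variables and $\mathbb ER\le1$, the Borell–TIS inequality gives $\mathbb P(R\ge t)\le Ce^{-ct^2}$. If a centred stationary Gaussian field $u$ has $\mathbb Eu^2\le s^2$ and $\mathbb E|\nabla u|^2\le s^2/w^2$, Dudley's entropy bound gives $\mathbb E\|u\|_{B(z,(D+1)w)}\le Cs$.

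**(B3) Cameron–Martin** (Bogachev, 1998). For a centred GP with reproducing kernel Hilbert space $\mathbb H$, the law shifted by $h\in\mathbb H$ has density $\exp(W(h)-\|h\|_{\mathbb H}^2/2)$ with respect to the original law. The support of the law in $C(\mathcal X)$ is the closure of $\mathbb H$.

**(B4) Polynomial inequalities.** On a convex body $A$ of minimal width $r$, every $p\in\mathcal P_q$ satisfies $\|\nabla p\|_A\le4q^2r^{-1}\|p\|_A$ (Wilhelmsen, 1974). In one variable, Bernstein's inequality states that $|p'(s)|\le q(1-s^2)^{-1/2}\|p\|_{[-1,1]}$.

**(B5) The two kernels.** For the Matérn kernel, $\mathbb H$ consists of the restrictions of the Sobolev space of order $\nu+d/2$, with an equivalent norm. Moreover, $-\log\mathbb P_{\rm GP}(\|f\|_\infty\le t)\le Ct^{-d/\nu}$ for $t\le1$ (van der Vaart and van Zanten, 2011; stated for a cube, which we take to contain $\mathcal X$). For the SE kernel, the functions $x^{\mathbf j}e^{-|x|^2/2}/\sqrt{\mathbf j!}$ form an orthonormal basis of $\mathbb H$ (Steinwart et al., 2006). By stationarity, the same holds with $x-z$ in place of $x$.

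**(B6) Log-concavity** (Prékopa, 1973). Integrating a log-concave function over some of its variables gives a log-concave function of the others.

**(B7) The Hardy–Littlewood maximal inequality.** For a finite measure $\mu$ on $\mathbb R$, the set of $s$ with $\sup_{t>0}\mu([s-t,s+t])/t>A$ has Lebesgue measure at most $C\mu(\mathbb R)/A$.
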